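# A SHORT PROOF OF THE UNIFORM CENTRAL LIMIT THEOREM FOR MULTIOBJECTIVE STOCHASTIC CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient and Pareto sets of an unconstrained multiobjective program with strictly convex quadratic objectives can be indexed by a simplex of weights and estimated by replacing the unknown coefficients with sample means. Liu, Hunter, Kong, and Pasupathy showed that the scaled estimation errors converge to Gaussian processes, uniformly in the weight. We give a short, self-contained proof of their theorem for independent and identically distributed data with finite second moments and positive limiting sampling proportions. An exact identity expresses both error fields as one fixed continuous function of $n^{-1/2}$ and the scaled coefficient error. The theorem then follows from a finite-dimensional central limit theorem and the continuous mapping theorem. The proof needs no differentiation, series expansion, remainder estimate, or tightness argument, and it gives joint convergence of the two fields.

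## 1 Introduction

We consider the multiobjective stochastic convex quadratic program (MOSCQP)

$$
\text{minimize}\quad f(x)=\big(f_1(x),\dots,f_d(x)\big)^\intercal\quad\text{s.t. } x\in\mathbb R^q,
\qquad f_k(x)=x^\intercal\mathsf H_kx-2\mathsf V_k^\intercal x+\mathsf C_k. \tag{1}
$$

The coefficients $\mathsf H_k=\mathrm E[H_k(\xi)]$, $\mathsf V_k=\mathrm E[V_k(\xi)]$, and $\mathsf C_k=\mathrm E[C_k(\xi)]$ are unknown expectations, and each $\mathsf H_k$ is symmetric positive definite. A point is *efficient* if no other point improves one objective without worsening another. The efficient points form the efficient set $\mathcal E$, and $\mathcal P:=f(\mathcal E)$ is the Pareto set. Least squares regression with $d$ data sources, one objective per source, is the motivating example in [6].

### 1.1 Question answered and overview of the proof

The main theorem of Liu, Hunter, Kong, and Pasupathy [6, Theorem 4] is a uniform central limit theorem (CLT) for the sample-path estimators of $\mathcal E$ and $\mathcal P$. We ask how little is needed to prove it. Under the assumptions in Subsection 1.3, which are implied by those of [6], the following two steps suffice.

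(a) The scaled error $W_n$ in the estimated coefficients is asymptotically normal (Lemma 1).

(b) Whenever the estimators are defined, the two scaled error fields equal $\Phi(n^{-1/2},W_n)$ exactly. Here $\Phi$ is an explicit continuous map from an open subset of a Euclidean space into a space of continuous functions (Lemma 2).

The continuous mapping theorem finishes the proof (Theorem 3). The limit is Gaussian because $\Phi(0,\cdot)$ is linear. The theorem and the form of its limit are due to [6]; our contribution is the proof, which uses no result from that paper.

### 1.2 Related literature

The proof in [6] computes Fréchet derivatives for each fixed weight through a matrix geometric series, bounds the remainders to obtain a pointwise CLT, and verifies that the limit is a Gaussian process. It then treats finite-dimensional distributions and tightness separately, the latter through a chain of Lipschitz estimates. The details are given for the efficient set, and the Pareto case is described as analogous. Lemma 2 below replaces these steps for both sets.

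More general results are available. Hunter and Pasupathy [4] give CLTs for strictly convex multiobjective problems. Portier [7, Theorem 2] gives a uniform CLT for indexed families of estimating equations, assuming uniform consistency, uniform differentiability, and a Donsker property. Germain and Roueff [3] study weak convergence of regularization paths. One could also prove that the solution maps are differentiable in the supremum norm and then invoke the functional delta method [9, Theorem 20.8], a standard tool in stochastic programming [8]. Each of these routes rests on a further limit theorem whose hypotheses must be checked.

The ideas we use are classical. The first identity in Lemma 2 is a weighted form of the usual expression for the least squares error, an inverse sample Gram matrix times a score; see, for example, [10]. Applying a mapping theorem to difference quotients is the idea behind the proof of the delta method in [9, Chapter 20]. Working with a continuous difference quotient in place of a derivative and a remainder is Carathéodory's approach to differentiation [5]. For an MOSCQP, the quotient has a closed form that remains valid at step size zero, so the ordinary mapping theorem applies directly.

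### 1.3 Remarks on standing assumptions

We assume the following throughout.

**Strict convexity.** Each $\mathsf H_k$ is positive definite, and (1) has no constraints.

**Independent and identically distributed data.** The vectors $X^{(\ell)}=(X_1^{(\ell)},\dots,X_d^{(\ell)})$, $\ell\ge1$, are i.i.d. with finite second moments, where $X_k^{(\ell)}:=\big(H_k(\xi^{(\ell)}),V_k(\xi^{(\ell)}),C_k(\xi^{(\ell)})\big)$ and $H_k(\xi^{(\ell)})$ is symmetric. Dependence across objectives is arbitrary.

**Sampling proportions.** Objective $k$ uses its first $n_k\ge 1$ observations. The sizes $n_k$ are deterministic, $n:=\sum_kn_k$, and $n_k/n\to\gamma_k>0$ as $n\to\infty$.

In [6], it is also assumed that $n_k/n=\gamma_k$ exactly, that $q\ge d$, and that the estimated matrices are almost surely positive definite. We do not need these conditions.

### 1.4 Notation and useful results

Let $\mathcal S:=\{s\in[0,1]^d\colon\sum_ks_k=1\}$, and let $\mathcal C^r(\mathcal S)$ be the space of continuous functions from $\mathcal S$ to $\mathbb R^r$ with the supremum norm. Let $\mathbb S_q$ be the space of symmetric $q\times q$ matrices. We regard the coefficient space $\Theta:=(\mathbb S_q\times\mathbb R^q\times\mathbb R)^d$ as a Euclidean space by listing entries. For $\theta\in\Theta$ with blocks $\theta_k=(\theta_{h,k},\theta_{v,k},\theta_{c,k})$, define

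$$
\theta_h(s):=\sum_ks_k\theta_{h,k},\qquad \theta_v(s):=\sum_ks_k\theta_{v,k},\qquad
f_k(x;\theta):=x^\intercal\theta_{h,k}x-2\theta_{v,k}^\intercal x+\theta_{c,k}.
$$

All three are linear in $\theta$. The true coefficients are $\theta^*:=\mathrm E[X^{(1)}]$, so $f_k=f_k(\cdot\,;\theta^*)$. We write $\mathsf H(s):=\theta_h^*(s)$ and $\mathsf V(s):=\theta_v^*(s)$.

We use two textbook theorems.

**Theorem 1** (Lindeberg–Feller [9, Proposition 2.27])**.** *For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent mean-zero random vectors in a fixed Euclidean space. Suppose that $\sum_\ell\operatorname{Var}(Y_{n\ell})\to\Sigma$ and that $\sum_\ell\mathrm E\big[\|Y_{n\ell}\|^2\,\mathbb 1\{\|Y_{n\ell}\|>\epsilon\}\big]\to0$ for every $\epsilon>0$. Then $\sum_\ell Y_{n\ell}\xrightarrow{d}N(0,\Sigma)$.*

**Theorem 2** (continuous mapping [1, Theorem 2.7])**.** *Let $\Phi$ be a Borel map between metric spaces. If $Y_n\xrightarrow{d}Y$ and $\Phi$ is almost surely continuous at $Y$, then $\Phi(Y_n)\xrightarrow{d}\Phi(Y)$.*

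## 2 Estimators for the efficient and Pareto sets

Let

$$
\mathcal D:=\Big\{\theta\in\Theta\colon\min_{s\in\mathcal S}|\det\theta_h(s)|>0\Big\}.
$$

Since $\mathcal S$ is compact, the minimum is continuous in $\theta$, so $\mathcal D$ is open. It contains every $\theta$ whose matrices are all positive definite, including $\theta^*$. Following [6], define the efficient and Pareto maps on $\mathcal D$ by

$$
z_s(\theta):=\theta_h(s)^{-1}\theta_v(s),\qquad g_{s,k}(\theta):=f_k\big(z_s(\theta);\theta\big),\quad k=1,\dots,d. \tag{2}
$$

The point $x_s:=z_s(\theta^*)$ minimizes $\sum_ks_kf_k$. Weighted sum scalarization [2, Chapter 3] gives $\mathcal E=\{x_s\colon s\in\mathcal S\}$ and $\mathcal P=\{g_s(\theta^*)\colon s\in\mathcal S\}$. This fact explains the meaning of (2) but plays no part in the proofs.

Let $\hat\theta_n$ have blocks $\hat\theta_{n,k}:=n_k^{-1}\sum_{\ell=1}^{n_k}X_k^{(\ell)}$. Substituting $\hat\theta_n$ into (2) gives the estimators of $\mathcal E$ and $\mathcal P$, whose scaled error fields are

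$$
\delta_{\mathcal E,n}(s):=\sqrt n\,\big[z_s(\hat\theta_n)-z_s(\theta^*)\big],\qquad
\delta_{\mathcal P,n}(s):=\sqrt n\,\big[g_s(\hat\theta_n)-g_s(\theta^*)\big].
$$

On the event $\{\hat\theta_n\notin\mathcal D\}$, which is null under the assumptions of [6], these fields may be assigned any measurable values in $\mathcal C^q(\mathcal S)$ and $\mathcal C^d(\mathcal S)$.

## 3 Central limit theorems

We carry out steps (a) and (b) in Subsections 3.1 and 3.2 and combine them in Subsection 3.3.

### 3.1 Joint CLT on the estimated coefficients

Let $\Omega_{kj}:=\operatorname{Cov}(X_k^{(1)},X_j^{(1)})$, and let $\Omega_\gamma$ be the matrix with blocks $\Omega_{kj}/\max\{\gamma_k,\gamma_j\}$.

**Lemma 1** (CLT on the coefficients)**.** *Under the standing assumptions, $W_n:=\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow{d}\tilde{\mathsf Z}$, where $\tilde{\mathsf Z}$ is a mean-zero normal element of $\Theta$ with covariance $\Omega_\gamma$.*

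*Proof.* Write $W_n=\sum_{\ell=1}^nY_{n\ell}$, where the $k$th block of $Y_{n\ell}$ is $(\sqrt n/n_k)\,\mathbb 1\{\ell\le n_k\}\,(X_k^{(\ell)}-\theta_k^*)$. The summands are independent with mean zero. The $(k,j)$ block of $\sum_\ell\operatorname{Var}(Y_{n\ell})$ is

$$
\frac{n\min\{n_k,n_j\}}{n_kn_j}\,\Omega_{kj}\;\longrightarrow\;\frac{\Omega_{kj}}{\max\{\gamma_k,\gamma_j\}}.
$$

Let $b:=\sup_{n,k}n/n_k<\infty$ and $R_\ell:=b\,\|X^{(\ell)}-\theta^*\|$. Since $\|Y_{n\ell}\|\le R_\ell/\sqrt n$, the Lindeberg sum is at most $\mathrm E[R_1^2\,\mathbb 1\{R_1>\epsilon\sqrt n\}]$, which tends to zero by dominated convergence. Apply Theorem 1. $\square$

### 3.2 Exact error formulas for the efficient and Pareto maps

The set $\mathcal U:=\{(t,w)\in\mathbb R\times\Theta\colon\theta^*+tw\in\mathcal D\}$ is open and contains $\{0\}\times\Theta$. For $(t,w)\in\mathcal U$ and $s\in\mathcal S$, define $\Phi(t,w)(s):=(u,p)\in\mathbb R^q\times\mathbb R^d$ by

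$$
u:=\big[\mathsf H(s)+t\,w_h(s)\big]^{-1}\big[w_v(s)-w_h(s)x_s\big], \tag{3}
$$

$$
p_k:=f_k(x_s+tu;\,w)+2(\mathsf H_kx_s-\mathsf V_k)^\intercal u+t\,u^\intercal\mathsf H_ku. \tag{4}
$$

**Lemma 2** (exact error formulas)**.** *The map $\Phi\colon\mathcal U\to\mathcal C^{q+d}(\mathcal S)$ is continuous. For all $(t,w)\in\mathcal U$ and $s\in\mathcal S$,*

$$
z_s(\theta^*+tw)=z_s(\theta^*)+tu,\qquad g_s(\theta^*+tw)=g_s(\theta^*)+tp. \tag{5}
$$

*Proof.* By (3) and $\mathsf H(s)x_s=\mathsf V(s)$,

$$
\big[\mathsf H(s)+t\,w_h(s)\big](x_s+tu)=\mathsf V(s)+t\,w_h(s)x_s+t\big[w_v(s)-w_h(s)x_s\big]=\mathsf V(s)+t\,w_v(s).
$$

This is the first identity. Using it, the linearity of $f_k(x;\cdot)$, and the fact that $f_k$ is quadratic,

$$
g_{s,k}(\theta^*+tw)=f_k(x_s+tu)+t\,f_k(x_s+tu;\,w)=f_k(x_s)+tp_k.
$$

This is the second.

By Cramer's rule, the entries of $u$ and $p$ are rational functions of $(t,w,s)$ whose denominators do not vanish on $\mathcal U\times\mathcal S$. They are therefore uniformly continuous on the compact set $B\times\mathcal S$ for every closed ball $B\subset\mathcal U$. Hence $\Phi$ is continuous in the supremum norm. $\square$

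### 3.3 Uniform CLT on the estimated efficient and Pareto sets

**Theorem 3** (uniform CLT)**.** *Under the standing assumptions, $(\delta_{\mathcal E,n},\delta_{\mathcal P,n})\xrightarrow{d}(\mathfrak z',\mathfrak g')$ in $\mathcal C^{q+d}(\mathcal S)$. The limit is the mean-zero Gaussian process given, for $\tilde{\mathsf Z}$ from Lemma 1, by*

$$
\mathfrak z'(s)=\mathsf H(s)^{-1}\sum_ks_k\big[\tilde{\mathsf Z}_{v,k}-\tilde{\mathsf Z}_{h,k}x_s\big],
$$

$$
\mathfrak g'_k(s)=x_s^\intercal\tilde{\mathsf Z}_{h,k}x_s-2\tilde{\mathsf Z}_{v,k}^\intercal x_s+\tilde{\mathsf Z}_{c,k}+2(\mathsf H_kx_s-\mathsf V_k)^\intercal\mathfrak z'(s).
$$

*Proof.* Extend $\Phi$ by zero outside $\mathcal U$. The extension is Borel and is continuous at every point of the open set $\mathcal U$. By Lemma 1, $(n^{-1/2},W_n)\xrightarrow{d}(0,\tilde{\mathsf Z})\in\mathcal U$, so Theorem 2 gives

$$
\Phi(n^{-1/2},W_n)\xrightarrow{d}\Phi(0,\tilde{\mathsf Z}).
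$$

Since $\hat\theta_n=\theta^*+n^{-1/2}W_n$, (5) shows that the left side equals $(\delta_{\mathcal E,n},\delta_{\mathcal P,n})$ whenever $\hat\theta_n\in\mathcal D$. This event has probability tending to one, because $\mathcal D$ is open and $\hat\theta_n\to\theta^*$ in probability by Lemma 1. The error fields therefore have the same limit.

Setting $t=0$ in (3) and (4) gives $\Phi(0,\tilde{\mathsf Z})=(\mathfrak z',\mathfrak g')$. It also shows that $\Phi(0,w)(s)$ is linear in $w$, say $\Phi(0,w)(s)=J(s)w$ for a deterministic matrix $J(s)$. Thus the limit is a mean-zero Gaussian process with covariance function $(s,s')\mapsto J(s)\,\Omega_\gamma J(s')^\intercal$. $\square$

The two marginal statements of Theorem 3 are [6, Theorem 4], with the same limits and the same topology. Evaluating at a fixed $s$ gives the pointwise CLT [6, Theorem 3].

## 4 Concluding remarks

The data enter the proof only through Lemma 1. Consequently, if any $\Theta$-valued estimator satisfies $r_n(\tilde\theta_n-\theta^*)\xrightarrow{d}W$ for some $r_n\to\infty$, the same argument with $t=1/r_n$ shows that its error fields, scaled by $r_n$, converge to $J(\cdot)W$. This covers dependent data and shrinkage estimators whenever their coefficients have such a limit. It also holds in particular for any estimator within $o_p(n^{-1/2})$ of $\hat\theta_n$.

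The confidence regions in [6, Theorem 5] do not depend on the uniform CLT, and we do not claim the exact coverage stated there. They consist of the efficient and Pareto sets generated by the points of a $(1-\alpha)$ Wald ellipsoid for $\theta^*$, formed in $m:=\dim\Theta$ coordinates with a nonsingular covariance matrix. Lemma 1 shows that their asymptotic coverage is at least $1-\alpha$. For the efficient set it is strictly larger, because $z_s$ ignores the $d$ constant terms. Indeed, minimizing the Wald statistic over those terms, with the other coordinates at their true values, leaves the Wald statistic of the other $m-d$ coordinates. The asymptotic coverage is therefore at least $P\{\chi^2_{m-d}\le\chi^2_{m,1-\alpha}\}>1-\alpha$, where $\chi^2_{m,1-\alpha}$ is the $1-\alpha$ quantile of $\chi^2_m$.
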